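\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Cd}{\C_{\mathit{d}}}
\newcommand{\mto}{\mathrel{\ooalign{$\longrightarrow$\cr\hidewidth$\circ$\hidewidth}}}
\newcommand{\mfrom}{\mathrel{\ooalign{$\longleftarrow$\cr\hidewidth$\circ$\hidewidth}}}
\newcommand{\pto}{\mathrel{\ooalign{$\longrightarrow$\cr\hidewidth$\shortparallel$\hidewidth}}}
\newcommand{\conv}{\leftrightarrow^{*}}
\newcommand{\To}{\Rightarrow}
\newcommand{\From}{\Leftarrow}
\newcommand{\sto}{\rightsquigarrow}
\newcommand{\pl}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Proof of Confluence by Hot-Decreasingness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hirokawa, Nagele, van Oostrom and
Oyamaguchi that left-linear \emph{hot-decreasing} term rewrite systems are
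confluent. It removes one innermost redex at a time from a peak of
multisteps, and handles the terminating subsystem by a separate induction.
We also shorten the proof of their second criterion, which reduces
confluence of a left-linear system to that of a \emph{critical-pair-closing}
subsystem with relatively terminating duplicating rules.

\keywords{Term rewriting \and Confluence \and Decreasing diagrams.}
\end{abstract}

\section{Introduction}

We give a new proof that a left-linear first-order term rewrite system (TRS)
is confluent if it is hot-decreasing. This is the main theorem of Hirokawa,
Nagele, van Oostrom and Oyamaguchi~\cite[Theorem~2]{HNOO19}. It allows
critical pairs to be closed by rules that are ranked below those of the peak
or belong to a terminating subsystem $\C$, together with a restricted use of
multisteps of the same rank. For left-linear systems it subsumes the
criterion of Knuth and Bendix~\cite{KB70} as well as parallel and development
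closedness~\cite{Huet80,vO97}. In Section~\ref{sec:hot} we prove it under its
original hypotheses. Section~\ref{sec:cpcs}, which is independent of that
proof, treats the second criterion of~\cite{HNOO19}.

The original proof closes peaks of arbitrary multisteps, labelled by sets or
by terms. To this end it represents multisteps by second-order
let-expressions, organises their patterns into a distributive lattice, and
develops horizontal and vertical decompositions of peaks that respect both
kinds of label. Three choices let us work with first-order substitution alone.
First, all rules in our multisteps have the same label, so the smaller steps
simply generate a congruence. Second, we select an innermost \emph{redex} of
the peak, overlapped or not, instead of an innermost \emph{overlap}. As
nothing is contracted below it, it can either be cut off or be absorbed by
the one pattern of the other multistep that covers its root. Third, we keep
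$\C$ out of multisteps, so term labels never have to be carried through a
decomposition. A lemma proved by counting redexes takes their place.

Several ingredients are inherited. Induction on the amount of overlap goes
back to Huet~\cite{Huet80}. Its use for multisteps, and the replacement of an
outer redex by the multistep closing a critical pair, are due to van
Oostrom~\cite{vO97}, whose theorem has been formalised with proofterms by
Kohl and Middeldorp~\cite{KM23}. Our cuts are an elementary form of the
vertical decomposition of~\cite{HNOO19}. Multisteps with a single label come
from Felgenhauer~\cite{Felg15}, and are mentioned as an option in a footnote
of the extended version of~\cite{HNOO19}. Shintani and Hirokawa~\cite{SH24}
treat confluent subsystems separately and give a short proof for almost
parallel closedness, but they work with parallel steps and parallel critical
pairs. We know of no proof of the full theorem other than the original one.

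We presuppose the basics of term rewriting~\cite{BN98,Terese03}. Beyond
these, the main proof relies only on the decreasing diagrams theorem.

\section{Preliminaries on decreasingness and multisteps}

\subsubsection{Decreasingness}
Let $\to$ be the union of relations $\to_i$ whose labels $i$ carry a
well-founded strict order $>$. We write $\conv_{<i}$ for conversions in which
every label is below $i$, and $\conv_{<i,j}$ if every label is below $i$ or
below $j$. A peak $s \leftarrow_i t \to_j u$ is \emph{decreasing} if
\begin{equation}\label{eq:dd}
  s \conv_{<i} \cdot \to_j^{=} \cdot \conv_{<i,j} \cdot
    \leftarrow_i^{=} \cdot \conv_{<j} u .
\end{equation}

\begin{theorem}[\cite{vO94,vO08}]\label{thm:dd}
If every peak is decreasing, then $\to$ is confluent.
\end{theorem}

\subsubsection{Critical peaks}
Throughout, $\R$ is a left-linear TRS. As usual, rules $\ell \to r$ have a
non-variable left-hand side containing all variables of $r$. An
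\emph{overlap} is a peak $s \leftarrow t \to u$ whose left step applies a
rule $\ell \to r$ at the root and whose right step takes place at a function
position $p$ of $\ell$. It is an \emph{overlay} if $p$ is the root, and
\emph{outer--inner} otherwise. The \emph{critical peaks} are the most general
overlaps: every overlap is a substitution instance of a critical peak of the
same kind with the same rules. By the critical pair lemma~\cite{Huet80}, a
peak of two steps is joinable or is, up to symmetry, an overlap placed in a
context.

\subsubsection{Multisteps}
Regard each rule $\varrho\colon \ell \to r$ with variables $x_1,\dots,x_n$ as
an additional $n$-ary symbol. A term $\Phi$ over the extended signature is a
\emph{multistep} $\Phi\colon t \mto s$~\cite[Chapter~8]{Terese03}. Its source
$t$ is obtained by reading each $\varrho$ as $\ell$, and its target $s$ by
reading it as $r$. Then $t \to^* s$ by the rules of $\Phi$. The occurrences
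of rule symbols are the \emph{redexes} of $\Phi$. A step is a multistep with
one redex, and a term is an \emph{empty} multistep.

By left-linearity each redex contributes exactly one copy of $\ell$ to $t$.
The positions of the function symbols of this copy form its \emph{pattern},
and the topmost of them is its position. Distinct redexes of $\Phi$ have
disjoint patterns. A position is \emph{covered} by $\Phi$ if it lies in a
pattern, and \emph{interior} to $\Phi$ if moreover it is not the topmost
position of that pattern. For positions, `below' means strictly below.

We write $\Phi\pl{\Psi}$ for the result of substituting $\Psi$ for a variable
$x$ in $\Phi$, and likewise for terms. Taking sources and targets commutes
with substitution.

\begin{proposition}[Cut]\label{prop:cut}
Let $\Phi\colon t \mto s$, let $p$ be a position of $t$ not interior to
$\Phi$, and let $x$ be fresh. Then $\Phi = \Phi_0\pl{\Phi_1}$ and
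$s = s_0\pl{s_1}$ for some $\Phi_0\colon t[x]_p \mto s_0$ and
$\Phi_1\colon t|_p \mto s_1$. The redexes of $\Phi_1$ are those of $\Phi$ at
or below $p$, and the redexes of $\Phi_0$ are the others.
\end{proposition}
\begin{proof}
If $p$ is the root, take $\Phi_0 = x$. Otherwise $p$, not being interior,
lies in the source of an argument of the head symbol of $\Phi$. That source
is copied into $t$ exactly once, and we cut the argument by induction. \qed
\end{proof}

A relation $P$ on terms is \emph{compatible} if $s_0 \mathrel{P} u_0$ and
$s_1 \mathrel{P} u_1$ imply $s_0\pl{s_1} \mathrel{P} u_0\pl{u_1}$, for every
choice of $x$. The multistep relation and the convertibility relation of any
subsystem are reflexive, compatible and closed under substitution. These
properties pass to converses and compositions.

\section{Confluence by hot-decreasingness}\label{sec:hot}

We recall the criterion from~\cite[Definitions~7 and~8]{HNOO19}.

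\begin{definition}
Let $\C \subseteq \R$ be terminating, and let the rules of $\R \setminus \C$
be labelled in a set $L$ with a well-founded order $\succ$. The
\emph{hot-label} of a multistep from $t$ is the term $t$ if all its rules are
in $\C$. Otherwise it is the set of $\succ$-maximal labels of its rules
outside $\C$. The order $>$ on hot-labels compares terms by $\to_\C^+$,
compares sets by the multiset extension of $\succ$, and puts every set above
every term.

The TRS $\R$ is \emph{hot-decreasing} if, for some such $\C$ and labelling,
every critical peak is closed by a conversion of multisteps of
shape~\eqref{eq:dd}, and every outer--inner critical peak
$s \leftarrow_i t \to u$, where $i$ is the hot-label of the outer step,
satisfies
\begin{equation}\label{eq:oi}
  s \conv_{<i} \cdot \mfrom_{\leqslant i} u .
\end{equation}
\end{definition}

\begin{theorem}[\cite{HNOO19}]\label{thm:hot}
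Every left-linear hot-decreasing TRS is confluent.
\end{theorem}

Taking $\C = \R$ gives the left-linear case of Knuth and Bendix' criterion.
Taking $\C = \emptyset$ and a single label gives development closedness.

\begin{example}\label{exa:grow}
The TRS with rules $\varrho\colon f(a) \to f(g(c,c,c))$,
$\eta\colon a \to g(b,b,b)$ and $\xi\colon b \to c$ has one non-trivial
critical peak, $f(g(c,c,c)) \leftarrow f(a) \to f(g(b,b,b))$. The multistep
$f(g(\xi,\xi,\xi))$ closes it from right to left, so the TRS is
hot-decreasing with $\C = \emptyset$ and a single label.
\end{example}

For the rest of this section let $\R$ be hot-decreasing. For $\alpha \in L$,
let $\R_\alpha$ be the set of rules labelled $\alpha$, and let $\To_\alpha$
be its multistep relation. Let $\sim_\alpha$ be convertibility by the rules
of $\C$ and the rules labelled strictly below $\alpha$, and let
$\sim_{\alpha\beta}$ be convertibility by the rules allowed in $\sim_\alpha$
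or in $\sim_\beta$. Put
\[
  {\sto_\alpha} \;=\; {\To_\alpha \cdot \sim_\alpha}
  \qquad\text{and}\qquad
  {\bowtie_{\alpha\beta}} \;=\;
  {\sim_\alpha \cdot \To_\beta \cdot \sim_{\alpha\beta} \cdot
   \From_\alpha \cdot \sim_\beta}.
\]
All these relations are reflexive, compatible and closed under substitution,
and $\bowtie_{\beta\alpha}$ is the converse of $\bowtie_{\alpha\beta}$.
The first lemma translates the hypothesis into this notation. Hot-labels are
not needed after it.

\begin{lemma}\label{lem:unfold}
The TRS $\C$ is confluent. Moreover, let $s \leftarrow t \to u$ be an overlap.
\begin{enumerate}
\item\label{it:oi}
If it is outer--inner with left rule in $\R_\alpha$, then $u \sto_\alpha s$.
\item\label{it:overlay}
If it is an overlay with left rule in $\R_\alpha$ and right rule in
$\R_\beta$, then $s \bowtie_{\alpha\beta} u$.
\item\label{it:overlayC}
If it is an overlay with left rule in $\R_\alpha$ and right rule in $\C$,
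then $t \to_\C^+ \cdot \sto_\alpha s$.
\item\label{it:oiC}
If it is outer--inner with left rule in $\C$, then $t \to_\C^* u$.
\end{enumerate}
\end{lemma}
\begin{proof}
We make three observations on the hot-label $i$ of a multistep.
\begin{enumerate}
\item[(a)]
If $i < \{\alpha\}$, each of its rules is in $\C$ or labelled below $\alpha$,
so the multistep is in $\sim_\alpha$.
\item[(b)]
If $i \leqslant \{\alpha\}$, rules of $\R_\alpha$ may occur as well. Replace
every other rule symbol by its left-hand side. This keeps the source and
changes the target only up to $\sim_\alpha$, so the multistep is in
$\sto_\alpha$.
\item[(c)]
If $i < t$ for a term $t$, it is a $\C$-multistep between \emph{proper
reducts} of $t$, that is, terms $v$ with $t \to_\C^+ v$.
\end{enumerate}
The four conclusions are closed under substitution, so let the overlap be
critical. Items~\ref{it:oi} and~\ref{it:overlay} follow by applying (a) and
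(b) to \eqref{eq:oi} and \eqref{eq:dd}, respectively. In
item~\ref{it:overlayC} the labels are $\{\alpha\} > t$, so \eqref{eq:dd}
gives a term $v$ with $v \sto_\alpha s$ and $v \conv_{<t} u$. Since $u$ is a
proper reduct of $t$, so is $v$ by (c). In item~\ref{it:oiC} the last
multistep of \eqref{eq:oi} has a hot-label $\leqslant t$. That label is a
term, hence is its source $u$, and so $t \to_\C^* u$.

Finally, take a critical peak $s \leftarrow t \to u$ of $\C$. By (c), the
first and last parts of its conversion~\eqref{eq:dd} stay among the proper
reducts of $t$. These differ from $t$ by termination, so the two optional
multisteps labelled $t$ are absent. Hence $s$ and $u$ are connected by
$\C$-steps between proper reducts of $t$. This property is preserved by
substitutions and contexts and holds for joinable peaks, so it holds for all
peaks of $\C$. Labelling steps by their sources, Theorem~\ref{thm:dd} shows
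that $\C$ is confluent. (This is the criterion of Winkler and
Buchberger~\cite{WB83}.) \qed
\end{proof}

A multistep can absorb a step inside one of its patterns, provided it
contracts nothing further down.

\begin{lemma}[Absorption]\label{lem:absorb}
Let $\Phi\colon t \To_\alpha s$, and let $t \to t'$ be an $\R$-step at a
position $p$ interior to $\Phi$. Suppose that $\Phi$ has no redex below $p$.
Then there is $\Phi'\colon t' \To_\alpha s'$ with $s' \sim_\alpha s$ such
that every position covered by $\Phi'$ is covered by $\Phi$ or lies at or
below $p$.
\end{lemma}
\begin{proof}
Let $p = qo$, where $q$ is the position of the redex whose pattern contains
$p$. Cutting at $q$ gives $\Phi = \Phi_0\pl{\varrho(\Phi_1,\dots,\Phi_n)}$
for a rule $\varrho\colon \ell \to r$, whose variables $x_1,\dots,x_n$ we take
to be fresh. Let $\sigma$ and $\tau$ map each $x_k$ to the source and the
target of $\Phi_k$, respectively. Then $t|_q = \ell\sigma$ and
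$s = s_0\pl{r\tau}$, where $s_0$ is the target of $\Phi_0$.

Let $\theta$ be the restriction of $\sigma$ to the variables of $\ell|_o$.
For these variables $\Phi_k$ is empty, so $r\theta\tau = r\tau$. By linearity
$\ell\theta = \ell[t|_p]_o$. Thus, with $v = t'|_p$, we have an outer--inner
overlap $r\theta \leftarrow \ell\theta \to \ell[v]_o$.
Lemma~\ref{lem:unfold}(\ref{it:oi}) provides
$\Xi\colon \ell[v]_o \To_\alpha w$ with $w \sim_\alpha r\theta$. Put
\[
  \Phi' = \Phi_0\pl{\,\Xi\{x_1 \mapsto \Phi_1,\dots,x_n \mapsto \Phi_n\}\,}.
\]
Its source is $t[(\ell\sigma)[v]_o]_q = t'$, and its target is
$s_0\pl{w\tau} \sim_\alpha s_0\pl{r\theta\tau} = s$. The patterns of
$\Phi_0,\dots,\Phi_n$ stay where they were. The patterns of $\Xi$, placed at
$q$, consist of function positions of $\ell[v]_o$, and each of these lies in
the old pattern of $\varrho$ or at or below $p$. \qed
\end{proof}

Absorption may create redexes: in Example~\ref{exa:grow} it turns one into
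three. The next proof therefore counts the doubly covered positions first,
and the redexes only second.

\begin{lemma}\label{lem:multi}
If $\Phi\colon t \To_\alpha s$ and $\Psi\colon t \To_\beta u$, then
$s \bowtie_{\alpha\beta} u$.
\end{lemma}
\begin{proof}
We use lexicographic induction on the number of positions covered by both
$\Phi$ and $\Psi$, and then on the total number of their redexes. If there
are no redexes, $s = u$. Otherwise choose a redex at a position $p$ such that
neither multistep has a redex below $p$. By symmetry assume it belongs to
$\Psi$. Cutting $\Psi$ at $p$ gives $\Psi_0\colon t[x]_p \To_\beta u_0$ and a
root step $t|_p \to u_1$, with $u = u_0\pl{u_1}$.
\begin{itemize}
\item
Suppose $p$ is not interior to $\Phi$. Cutting $\Phi$ at $p$ gives
$\Phi_0\colon t[x]_p \To_\alpha s_0$ and $\Phi_1\colon t|_p \To_\alpha s_1$,
with $s = s_0\pl{s_1}$. The pair $\Phi_0,\Psi_0$ has no new doubly covered
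positions and fewer redexes, so $s_0 \bowtie_{\alpha\beta} u_0$ by induction.
Also $s_1 \bowtie_{\alpha\beta} u_1$: either $\Phi_1$ is empty and
$s_1 \To_\beta u_1$, or it is a root step and
Lemma~\ref{lem:unfold}(\ref{it:overlay}) applies. Compatibility gives
$s \bowtie_{\alpha\beta} u$.
\item
Suppose $p$ is interior to $\Phi$. For $t' = t[u_1]_p$,
Lemma~\ref{lem:absorb} gives $\Phi'\colon t' \To_\alpha s'$ with
$s' \sim_\alpha s$. The multistep $\Psi' = \Psi_0\pl{u_1}\colon t' \To_\beta u$
covers only positions covered by $\Psi$, and none at or below $p$. So every
position covered by both $\Phi'$ and $\Psi'$ was doubly covered before,
whereas $p$ was doubly covered and no longer is. By induction
$s \sim_\alpha s' \bowtie_{\alpha\beta} u$, hence
$s \bowtie_{\alpha\beta} u$. \qed
\end{itemize}
\end{proof}

It remains to relate multisteps to $\C$. Because $\C$ is confluent, it is
enough to move a multistep to \emph{some} proper reduct of its source.

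\begin{lemma}\label{lem:descend}
If $\Phi\colon t \To_\alpha s$ and $t$ is $\C$-reducible, then
$t \to_\C^+ \cdot \sto_\alpha s$.
\end{lemma}
\begin{proof}
We use induction on the number of redexes of $\Phi$. Fix a step
$t \to_\C t'$, at position $p$. Suppose first that $\Phi$ has no redex at or
below $p$. If $p$ is interior to $\Phi$, then $t' \sto_\alpha s$ by
Lemma~\ref{lem:absorb}. If not, cutting at $p$ gives
$t[x]_p \To_\alpha s_0$ with $s = s_0\pl{t|_p}$, and again
$t' \To_\alpha s_0\pl{t'|_p} \sim_\alpha s$.

Otherwise cut at the position $q$ of a lowest redex of $\Phi$ at or below
$p$. With $t_0 = t[x]_q$ and $t_1 = t|_q$, this gives
$\Phi_0\colon t_0 \To_\alpha s_0$ and a root step $t_1 \to s_1$ of
$\R_\alpha$, where $s = s_0\pl{s_1}$.
\begin{itemize}
\item
If $q$ is outside the pattern of the $\C$-step, then $t_0$ is $\C$-reducible
by left-linearity. Induction gives $t_0 \to_\C^+ v \sto_\alpha s_0$, so
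$t \to_\C^+ v\pl{t_1} \sto_\alpha s$.
\item
If $q = p$, then Lemma~\ref{lem:unfold}(\ref{it:overlayC}) gives
$t_1 \to_\C^+ v \sto_\alpha s_1$, so $t \to_\C^+ t_0\pl{v} \sto_\alpha s$.
\item
If $q$ is interior to the $\C$-step, then
Lemma~\ref{lem:unfold}(\ref{it:oiC}), applied at $t|_p$, gives
$t \to_\C^* t_0\pl{s_1}$. Moreover
$\Phi_0\pl{s_1}\colon t_0\pl{s_1} \To_\alpha s$. We are done if the reduction
is non-empty. If it is empty, induction applies to $\Phi_0\pl{s_1}$. \qed
\end{itemize}
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hot}]
Consider the union of $\to_\C$ and all $\To_\alpha$. It lies between $\to_\R$
and $\to_\R^*$, so it suffices to prove it confluent. Label $\To_\alpha$ by
$\alpha$, and each $\C$-step by its source. Order $L$ by $\succ$, terms by
$\to_\C^+$, and $L$ above all terms. This order is well-founded, and
$\sim_\alpha$ and $\sim_{\alpha\beta}$ are contained in $\conv_{<\alpha}$ and
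$\conv_{<\alpha,\beta}$, respectively. Up to symmetry there are three kinds
of peak.
\begin{itemize}
\item
A peak $s \From_\alpha t \To_\beta u$ is decreasing by Lemma~\ref{lem:multi}.
\item
For $s \From_\alpha t \to_\C u$, Lemma~\ref{lem:descend} gives
$s \sim_\alpha \cdot \From_\alpha v$ with $t \to_\C^+ v$. By confluence of
$\C$, the proper reducts $v$ and $u$ of $t$ are $\C$-joinable. Hence
$v \conv_{<t} u$, and the peak is decreasing.
\item
For $s \leftarrow_\C t \to_\C u$, confluence of $\C$ likewise gives
$s \conv_{<t} u$.
\end{itemize}
Theorem~\ref{thm:dd} now yields confluence. \qed
\end{proof}

\section{Confluence by critical-pair-closing systems}\label{sec:cpcs}

In this section $\C$ need not terminate. A subsystem $\C \subseteq \R$ is
\emph{critical-pair-closing} if $s \conv_\C u$ for every critical peak
$s \leftarrow t \to u$ of $\R$. Let $\Cd$ consist of the duplicating rules of
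$\C$, and let $\Cd/\R$ denote the relation
$\to_\R^* \cdot \to_{\Cd} \cdot \to_\R^*$.

\begin{theorem}[{\cite[Theorem~3]{HNOO19}}]\label{thm:cpcs}
A left-linear TRS $\R$ is confluent if it has a confluent
critical-pair-closing subsystem $\C$ such that $\Cd/\R$ is terminating.
\end{theorem}

The argument below follows the original one, with parallel steps in place of
multisteps. The length of a longest development is thereby replaced by a
count of redexes, and the finite developments theorem is not needed.

A \emph{parallel step} $\Phi\colon t \pto s$ is a multistep none of whose
redexes is below another. Let $|\Phi|$ be their number. We use the parallel
moves lemma~\cite{Huet80,BN98}: if $\Phi\colon t \pto s$ and
$\Psi\colon t \pto u$ cover disjoint sets of positions, there are
$\Psi'\colon s \pto v$ and $\Phi'\colon u \pto v$ that contract the surviving
copies of the redexes of $\Psi$ and $\Phi$, respectively. In particular
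$|\Phi'| \leqslant |\Phi|$ if $\Psi$ uses no duplicating rule.

\begin{proof}[of Theorem~\ref{thm:cpcs}]
Let $h(t)$ be the ordinal height of $t$ with respect to $\Cd/\R$. No
$\R$-step increases $h$, and every $\Cd$-step decreases it. The \emph{weight}
of a parallel step $\Phi$ from $t$ is $(h(t),|\Phi|)$, ordered
lexicographically. Contracting one redex of $\Phi$ leaves a lighter parallel
step with the same target. Put
${\rightarrowtail} = {\to_\C^* \cdot \pto}$. We claim that
\[
  \Phi\colon t \pto s,\quad \Psi\colon t' \pto u,\quad
  t \to_\C^m \cdot \leftarrow_\C^n t'
  \quad\text{imply}\quad
  s \rightarrowtail \cdot \leftarrowtail u .
\]
We use induction on the two weights and then on $m+n$. Neither weight will
ever increase.

Let $m > 0$, with first step $t \to_\C t_1$. If its pattern meets that of a
redex of $\Phi$, contract that redex to obtain $t \to t_2 \pto s$. Then
$t_2 \conv_\C t_1$ because $\C$ is critical-pair-closing. So $t_2$ and $t'$
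are $\C$-joinable, and induction applies to the lighter step $t_2 \pto s$.
Otherwise parallel moves give $s \to_\C^* s'$ and $\Phi'\colon t_1 \pto s'$.
If the $\C$-rule is duplicating then $h(t_1) < h(t)$, and if not then
$|\Phi'| \leqslant |\Phi|$. So $\Phi'$ is no heavier than $\Phi$ and $m$ has
dropped. By induction
$s \to_\C^* s' \rightarrowtail \cdot \leftarrowtail u$, which suffices.
The case $n > 0$ is symmetric.

Let $m = n = 0$. If no pattern of $\Phi$ meets one of $\Psi$, parallel moves
prove the claim. Otherwise contract one of two such redexes on each side. The
results are $\C$-convertible, hence $\C$-joinable, and induction applies to
the two lighter parallel steps that remain.

By the claim and confluence of $\C$, the relation $\rightarrowtail$ has the
diamond property. It lies between $\to_\R$ and $\to_\R^*$, so $\R$ is
confluent. \qed
\end{proof}

\section{Conclusion and future work}

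Confluence of left-linear hot-decreasing systems follows from two inductions,
each of which removes an innermost redex from a multistep. Both rest on
cutting a multistep at a position and on absorbing a step into a pattern. As
these are first-order operations on proofterms, the libraries built for
development closedness~\cite{KM23} seem a natural basis for formalising the
proof. We have not addressed the extensions to commutation and to
higher-order systems proposed in~\cite{HNOO19}.

\begin{thebibliography}{13}

\bibitem{BN98}
Baader, F., Nipkow, T.: Term Rewriting and All That. Cambridge University
Press (1998)

\bibitem{Felg15}
Felgenhauer, B.: Labeling multi-steps for confluence of left-linear term
rewrite systems. In: Proc.\ 4th International Workshop on Confluence (2015)

\bibitem{HNOO19}
Hirokawa, N., Nagele, J., van Oostrom, V., Oyamaguchi, M.: Confluence by
critical pair analysis revisited. In: Proc.\ 27th CADE. LNCS, vol.~11716,
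pp.~319--336 (2019). Extended version: arXiv:1905.11733

\bibitem{Huet80}
Huet, G.: Confluent reductions: Abstract properties and applications to term
rewriting systems. J.~ACM \textbf{27}(4), 797--821 (1980)

\bibitem{KB70}
Knuth, D.E., Bendix, P.B.: Simple word problems in universal algebras. In:
Computational Problems in Abstract Algebra, pp.~263--297. Pergamon Press
(1970)

\bibitem{KM23}
Kohl, C., Middeldorp, A.: A formalization of the development closedness
criterion for left-linear term rewrite systems. In: Proc.\ 12th CPP,
pp.~197--210 (2023)

\bibitem{vO94}
van Oostrom, V.: Confluence by decreasing diagrams. Theor.\ Comput.\ Sci.\
\textbf{126}(2), 259--280 (1994)

\bibitem{vO97}
van Oostrom, V.: Developing developments. Theor.\ Comput.\ Sci.\
\textbf{175}(1), 159--181 (1997)

\bibitem{vO08}
van Oostrom, V.: Confluence by decreasing diagrams, converted. In: Proc.\
19th RTA. LNCS, vol.~5117, pp.~306--320 (2008)

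\bibitem{SH24}
Shintani, K., Hirokawa, N.: Compositional confluence criteria. Log.\ Methods
Comput.\ Sci.\ \textbf{20}(1), 6:1--6:28 (2024)

\bibitem{Terese03}
Terese: Term Rewriting Systems. Cambridge University Press (2003)

\bibitem{WB83}
Winkler, F., Buchberger, B.: A criterion for eliminating unnecessary
reductions in the Knuth--Bendix algorithm. In: Proc.\ Colloquium on Algebra,
Combinatorics and Logic in Computer Science, Gy\H{o}r, pp.~849--869 (1983)

\end{thebibliography}

\end{document}
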